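# Which Discrete Weight Sets Make Logistic Networks with One Threshold Universal in $L^p$?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider logistic networks on $R^s$ with one hidden layer, a common threshold $\theta\ne0$, and weight vectors taken from a prescribed discrete set $W$. Put $\kappa=\pi/(2\arctan(\pi/|\theta|))$. We prove that density is governed by the way $W$ fills radial needles of length $|w|^{1-\gamma}$ and thickness $|w|^{-\gamma}$, and that the critical exponent is $\gamma=\kappa$. Above it, functions and their derivatives can be approximated simultaneously. Below it, under a mild separation condition, density fails even in $L^1$ on every neighbourhood of the origin. In particular no lattice of weights, however fine, is universal there. A Poisson set with about $R^d$ weights in the ball of radius $R$ is almost surely universal if $d>s\kappa+s-1$, and almost surely not if $d<s\kappa+s-1$.

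**Key words:** neural network; simultaneous approximation; common threshold; lattice weights; random weights; Lebesgue measure

## 1 Introduction

Constructive approximation theorems for neural networks often give all hidden units the same threshold. The networks then have the form

$$N(x)=\sum_{j=1}^{n}c_j\varphi(w_j\cdot x+\theta),\qquad x\in R^s,\quad w_j\in W, \tag{1.1}$$

where $W\subset R^s$ is the set of admissible weights. In the $L^p$ construction of Cao, Li and Xu [1], the weights lie on a lattice whose mesh tends to zero with the error. It is natural to ask whether the mesh can be kept fixed if more lattice points are used, and more generally how fine $W$ has to be. We study this for $\varphi(t)=1/(1+e^{-t})$ and $s\ge2$.

Density with unrestricted parameters is classical [2,3]. Chui and Li [4] showed that integer weights suffice when all integer thresholds are available, and other restrictions are surveyed in Ref.[5]. With one threshold, Mhaskar [6] obtained optimal orders on a shrinking lattice, and Li, Mao and Xu [7] recently obtained them with quasi-Chebyshev weights in a fixed box. In both designs the weights crowd together in a bounded region, so neither applies to a fixed discrete $W$. In one variable, completeness of discrete systems is the subject of Müntz-type theorems, such as Zalik's theorem on translates [8]. Restriction to a line, however, is not continuous in $L^p$, and a line through the origin typically contains at most one weight of a random set. A multivariate argument is therefore needed.

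In this paper we find the critical fineness of $W$ in every dimension (Theorem 4.1). It is expressed through

$$\beta=\arctan\frac{\pi}{|\theta|},\qquad \kappa=\frac{\pi}{2\beta}>1, \tag{1.2}$$

and it is anisotropic: at distance $R$ from the origin, the critical spacing is $R^{1-\kappa}$ along rays and $R^{-\kappa}$ across them. Thus a fixed lattice fails whenever the origin is an interior point of the domain. Random weights need about $R^{s\kappa+s-1}$ points in the ball of radius $R$, whereas $R^{\kappa+\varepsilon}$ well-placed points suffice. To our knowledge these multivariate results are new. The form of the theorem follows Beurling's sampling and interpolation theorems [9].

The inequalities of Bernstein and Markov and the theorem of Müntz are used in their classical forms [10]. Functions may be complex-valued. The letters $C,c$ denote positive constants that may depend on $s,\theta,W$, the domain and the fixed exponents, but not on $n$, $R$, $w$ or $f$.

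## 2 Univariate Representation with Many Vanishing Moments

In Sections 2 and 3 we fix $\theta>0$, $b>0$ and $K=s+1$. For a parity $\epsilon\in\{0,1\}$ let

$$g(t)=g_\epsilon(t)=\varphi(\theta+t)+(-1)^\epsilon\varphi(\theta-t)-1,\qquad \hat g(z)=\int_0^\infty g(t)t^{z-1}dt\quad(\operatorname{Re}z>0).$$

Integration by parts continues $\hat g$ meromorphically to the plane.

**Lemma 2.1.**

(a) In each vertical strip of finite width, $|\hat g(y+i\tau)|e^{\beta|\tau|}$ lies between two positive constants for large $|\tau|$.

(b) For $y\ge0$, $\hat g$ has at most $C(1+y)$ zeros in $-y\le\operatorname{Re}z\le K+3$.

(c) For each large integer $n$ there is $a\in[n+1,n+C]$ such that $|\hat g(-a+i\tau)|\ge e^{-Cn-\beta|\tau|}$ for all real $\tau$.

**Proof.** Put $p_k=\theta+i\pi(2k+1)$, $\beta_k=\arg p_k$ and $\alpha_k=\pi/2-\beta_k$ for $k\ge0$, so that $\beta_0=\beta$. The poles of $g$ in the first quadrant are the $p_k$, and they are simple with residue $\pm1$. Rotate the path of integration to $\arg t=\psi$, where $\beta<\psi<\beta_1$. This gives

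$$\hat g(z)=\pm2\pi i\,p_0^{z-1}+e^{i\psi z}\int_0^\infty g(re^{i\psi})r^{z-1}dr .$$

The last integral, continued by integration by parts, is bounded for $\tau\ge1$ in each vertical strip. This proves (a) for $\tau\to+\infty$, and conjugation gives the other sign.

For $-1<\operatorname{Re}z<0$ we have $\hat g(z)=\int_0^\infty(g(t)-g(0))t^{z-1}dt$. We use

$$\varphi(\theta+t)-\varphi(\theta)=\sum_{p\in\{p_k,\bar p_k\}}\Big(\frac1{t+p}-\frac1p\Big),\qquad \int_0^\infty\Big(\frac1{t+p}-\frac1p\Big)t^{z-1}dt=\frac{\pi p^{z-1}}{\sin\pi z}. \tag{2.1}$$

Termwise integration is justified by $\sum|p_k|^{\operatorname{Re}z-1}<\infty$. With $u=z-1$ we obtain the following case of Lerch's classical formula, valid by continuation for all $\operatorname{Re}z<0$:

$$\hat g_0(z)=-\frac{2\pi}{\cos(\pi u/2)}\sum_{k\ge0}|p_k|^u\sin\alpha_ku,\qquad \hat g_1(z)=-\frac{2\pi}{\sin(\pi u/2)}\sum_{k\ge0}|p_k|^u\cos\alpha_ku .$$

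Since $0<\alpha_k\le\alpha_0$, the terms with $k\ge1$ have total modulus at most $\frac12|p_0|^{\operatorname{Re}u}\cosh\alpha_0\tau$ when $\operatorname{Re}u$ is sufficiently negative. On a family of vertical lines with spacing $\pi/\alpha_0$, the term $k=0$ has modulus $|p_0|^{\operatorname{Re}u}\cosh\alpha_0\tau$. The denominators have modulus at most $\cosh(\pi\tau/2)$, so (c) holds on these lines. By Rouché's theorem the series has exactly one zero between two consecutive such lines. Together with (a), this gives (b). $\square$

Fix $\sigma\in(K+2,K+3)$ such that $\hat g_0$ and $\hat g_1$ have no zeros on the lines $\operatorname{Re}z=\sigma$ and $\operatorname{Re}z=\sigma-1$. Write

$$\|\Phi\|_y=\int_R|\Phi(y+i\tau)|(1+|\tau|)^Ke^{\beta|\tau|}d\tau .$$

Let $H$ be the space of functions

$$f(\rho)=\frac1{2\pi i}\int_{\operatorname{Re}z=\sigma}\Phi(z)\rho^{-z}dz\quad(\rho>0),\qquad \|f\|:=\|\Phi\|_\sigma<\infty .$$

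The point of the next theorem is that about $n^{1+1/\lambda}$ moments can be annihilated at a cost of only $e^{Cn}$.

**Theorem 2.2.** Let $1<\lambda<\kappa$. There is $c_0>0$ with the following property. For each large integer $n$ and each $\epsilon\in\{0,1\}$ there is a linear map $U_\epsilon:H\to C^K(R)$ such that $\nu=U_\epsilon f$ has parity $\epsilon$, vanishes outside $[-b,b]$, is orthogonal to all polynomials of degree at most $L=\lfloor c_0n^{1+1/\lambda}\rfloor$, and satisfies

$$\|\nu\|_{C^K}\le e^{Cn}\|f\|,\qquad \Big|f(\rho)-\int_R\varphi(\theta+\rho t)\nu(t)dt\Big|\le e^{Cn-c\rho^\lambda}\|f\|\quad(\rho\ge1). \tag{2.2}$$

**Proof.** Put $M=n^{1/\lambda}$ and $G\nu(\rho)=\int_0^\infty g(\rho t)\nu(t)dt$. Every step below is linear in $f$, and we assume $\|f\|=1$.

*Step 1: a function concentrated at the scale $1/M$.* Take $a$ from Lemma 2.1(c). List the zeros of $\hat g$ in $-a<\operatorname{Re}z<\sigma$ with multiplicity, and append the numbers $0,-1,\dots,1-n$. Arrange this list as $z_1,\dots,z_N$ by decreasing real part, and put $Z(z)=\prod(z-z_j)$. By Lemma 2.1(b) and the choice of $\sigma$, we have $N\le Cn$ and $\sigma-\operatorname{Re}z_j\ge cj$.

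Since $\lambda<\kappa$, we can choose $\psi<\pi/2$ and $\eta>0$ with $\psi/\lambda>\beta+\eta$. The binomial series gives $\prod_{j\le N}(1+y/j)\le q^{-N}(1-q)^{-y-1}$ for $y\ge0$ and $0<q<1$. Taking $q$ small, we get

$$|Z(z)/Z(\zeta)|\le\prod_{j\le N}\Big(1+\frac{|z-\zeta|}{cj}\Big)\le e^{Cn+\eta|z-\zeta|}\qquad(\operatorname{Re}\zeta=\sigma).$$

For $\operatorname{Re}z\ge-a$, $\operatorname{Re}z\ne\sigma$, define the damped Cauchy integral

$$J(z)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=\sigma}\Phi(\zeta)\,\frac{Z(z)}{Z(\zeta)}\,\frac{\Gamma(3n+(z-\zeta)/\lambda)}{\Gamma(3n)}\,\frac{d\zeta}{\zeta-z}.$$

For large $n$ the argument of $\Gamma$ has real part at least $n+1$. Rotating the path in Euler's integral gives $|\Gamma(x+i\tau)|\le\Gamma(x)(\cos\psi)^{-x}e^{-\psi|\tau|}$ for $x>0$. The weight in $\|\cdot\|_y$ is submultiplicative, so

$$\|J\|_y\le e^{Cn+C|y-\sigma|}\,\frac{\Gamma(3n+(y-\sigma)/\lambda)}{\Gamma(3n)}\qquad(y\ge-a,\ |y-\sigma|\ge1). \tag{2.3}$$

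The same bound holds for the supremum of the integrand defining $\|J\|_y$. We shall combine it with

$$(x-1)^h\le\Gamma(x+h)/\Gamma(x)\le(x+h)^h\qquad(x>1,\ h\ge0).$$

The function $V=J/\hat g$ is holomorphic in $-a\le\operatorname{Re}z\le\sigma-1$ and vanishes at $0,-1,\dots,1-n$. By Lemma 2.1(a) it is $O(|\tau|^{-K})$ in this strip. Hence

$$\nu_0(t)=\frac1{2\pi i}\int_{\operatorname{Re}z=y}V(z)t^{z-1}dz\qquad(t>0)$$

does not depend on $y\in[-a,\sigma-1]$. Using Eq.(2.3) and Lemma 2.1 on the two extreme lines, we find

$$|\nu_0^{(j)}(t)|\le e^{Cn}t^{\sigma-2-j}\quad(0\le j\le K),\qquad \int_R|V(-a+i\tau)|(1+|\tau|)^Kd\tau\le e^{Cn}M^{-a}. \tag{2.4}$$

In particular $|\nu_0(t)|\le e^{Cn}M^{-a}t^{-a-1}$. Mellin inversion gives the first of the following relations, and splitting the integral at $1/M$ gives the second:

$$\int_0^\infty t^k\nu_0\,dt=V(-k)=0\quad(0\le k<n),\qquad \int_0^\infty t^n|\nu_0|\,dt\le e^{Cn}M^{-n}. \tag{2.5}$$

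By Fubini's theorem, $G\nu_0(\rho)=\frac1{2\pi i}\int_{\operatorname{Re}z=\sigma-1}J(z)\rho^{-z}dz$. Insert the definition of $J$ and, for each $\zeta$, move the $z$-line across the pole $z=\zeta$. This yields

$$G\nu_0(\rho)-f(\rho)=\frac1{2\pi i}\int_{\operatorname{Re}z=\sigma+\lambda h}J(z)\rho^{-z}dz\qquad(h\ge1).$$

For $\rho\ge1$ the right side has modulus at most $e^{Cn}\big(C_1(3n+h)\rho^{-\lambda}\big)^h$, by Eq.(2.3). If $\rho^\lambda\ge8eC_1n$, take $h=n+\rho^\lambda/(2eC_1)$, which makes the base at most $1/e$. Otherwise use $|f(\rho)|+|G\nu_0(\rho)|\le e^{Cn}$. In both cases

$$|f(\rho)-G\nu_0(\rho)|\le e^{Cn-c\rho^\lambda}\qquad(\rho\ge1). \tag{2.6}$$

*Step 2: compact support and exact moments.* Let $\Pi$ be the span of $1$ and the powers $t^k$ with $k\le L$, $k\equiv\epsilon\pmod 2$. Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[0,b/4]$ and to $0$ on $[b/2,\infty)$. Put $t_0=bn/L$. For large $n$ we have $t_0\le b/2$.

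Let $q\in\Pi$ satisfy $|q|\le1$ on $[0,b]$. Then $|q|\le3$ on $[-b,b]$, and Bernstein's growth inequality gives $|q(t)|\le3e^{L|t|/b}$ for complex $t$. The $k$-th coefficient of $q$ therefore has modulus at most $3e^nt_0^{-k}$. Let $q_*$ be the part of $q$ of degree less than $n$. Treating $t\le t_0/2$ and $t>t_0/2$ separately, we obtain

$$|\chi(t)q(t)-q_*(t)|\le7(2et/t_0)^n\qquad(t>0).$$

By Eq.(2.5),

$$\Big|\int_0^\infty\chi\nu_0\,q\,dt\Big|\le\Big(\frac{CL}{nM}\Big)^n\le e^{-n}. \tag{2.7}$$

Here $C$ does not depend on $c_0$, and we choose $c_0$ so small that the last inequality holds for both parities.

Let $\varpi(t)=t^{K+3}(b-t)^{K+3}$ on $[0,b]$ and $\varpi=0$ elsewhere. There is a unique $q_0\in\Pi$ such that

$$\nu_1=\chi\nu_0-\varpi q_0$$

is orthogonal to $\Pi$ on $(0,\infty)$. Markov's inequality gives $\max_{[0,b]}|q|^2\le L^C\int\varpi|q|^2$ for $q\in\Pi$. Applying Eq.(2.7) to $\bar q_0$, we get $\max_{[0,b]}|q_0|\le L^Ce^{-n}$. By Eq.(2.4), $\|\nu_1\|_{C^K}\le e^{Cn}$, and the derivatives of $\nu_1$ of order at most $K$ vanish at $0$ and $b$.

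*Step 3: iteration.* Put $r=\nu_0-\nu_1=(1-\chi)\nu_0+\varpi q_0$ and $\tilde r(z)=\int_0^\infty r(t)t^{-z}dt$. The Mellin transform of $Gr$ is $\hat g\tilde r$, so

$$\|Gr\|\le C\int_R|\tilde r(\sigma+i\tau)|(1+|\tau|)^Kd\tau .$$

The term $\varpi q_0$ contributes at most $L^Ce^{-n}$, by $K+2$ integrations by parts in $\log t$ and Markov's inequality. The transform of $(1-\chi)\nu_0$ is

$$\frac1{2\pi i}\int_{\operatorname{Re}\zeta=-a}V(\zeta)X(z-\zeta)d\zeta,\qquad X(u)=\int_0^\infty(1-\chi(t))t^{-u-1}dt .$$

Integration by parts gives $|X(u)|\le e^{Cn}|u|^{-K-2}$ on $\operatorname{Re}u=\sigma+a$. By Eq.(2.4) this term contributes at most $e^{Cn}M^{-a}$. Both contributions tend to zero, so $\|Gr\|\le\frac12$ for large $n$.

We have written $f=G\nu_1+Gr+(f-G\nu_0)$, where the last term obeys Eq.(2.6). Apply the same procedure to $Gr$, and continue. The successive functions $\nu_1$ and the successive errors are dominated by geometric series. Let $\nu$ be the sum of the former, extended to $R$ with parity $\epsilon$. Its moments up to order $L$ vanish, by parity or by orthogonality to $\Pi$. Since $\int_0^\infty\nu=0$, we have $G\nu(\rho)=\int_R\varphi(\theta+\rho t)\nu(t)dt$, and Eq.(2.2) follows. $\square$

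## 3 Interpolation on the Weight Set

For $v\ne0$ write $v'=v/|v|$. For $|v|\ge1$ and $\gamma\ge1$, define the *needle*

$$D_\gamma(v)=\big\{w\ne0:\ \big||w|-|v|\big|\le|v|^{1-\gamma},\ \ |w'-v'|\le|v|^{-1-\gamma}\big\}.$$

We call $W$ *$\gamma$-thick* if it meets $D_\gamma(v)$ whenever $|v|$ is large. We call $W$ *$\gamma$-thin* if, for some integer $A$, every needle $D_\gamma(v)$ contains at most $A$ points of $W$, and

$$|v-w|\ge(2+|v|+|w|)^{-A}\qquad(v,w\in W,\ v\ne w). \tag{3.1}$$

A thin set has at most $R^C$ points in the ball of radius $R\ge2$.

Let $Y$ be the space of continuous functions $\mu$ on $R^s$ that are supported in $|x|\le b$ and satisfy $\int\mu=0$. We give it the maximum norm and put

$$F_\mu(v)=\int\varphi(v\cdot x+\theta)\mu(x)dx .$$

The first lemma lifts Theorem 2.2 to $R^s$ by means of the moment conditions for the Radon transform [11].

**Lemma 3.1.** Let $\lambda,n,L$ be as in Theorem 2.2. Let $f(\rho,\omega)$ be a polynomial of degree at most $L$ in the unit vector $\omega$, with coefficients in $H$, and suppose $\|f(\cdot,\omega)\|\le1$ for all $\omega$. Then there is $\mu\in Y$ with

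$$\|\mu\|_\infty\le e^{Cn},\qquad |F_\mu(\rho\omega)-f(\rho,\omega)|\le e^{Cn-c\rho^\lambda}\quad(\rho\ge1).$$

**Proof.** Apply $U_0$ to the part of $f$ that is even in $\omega$, and $U_1$ to the odd part. Call the sum $\nu(\omega,t)$. It satisfies the bounds in Eq.(2.2) uniformly in $\omega$. Define

$$\hat\mu(\rho\omega)=\int e^{-i\rho t}\nu(\omega,t)dt .$$

This is consistent for all real $\rho$, because $\nu(-\omega,-t)=\nu(\omega,t)$ and $\int\nu\,dt=0$. Since $|\hat\mu(\xi)|\le e^{Cn}(1+|\xi|)^{-s-1}$, it is the Fourier transform of a continuous function $\mu$ with $\|\mu\|_\infty\le e^{Cn}$.

Expand $\nu$ as a finite sum of terms $P(\omega)\nu_P(t)$, where $P$ is a homogeneous harmonic polynomial of degree $l\le L$. Then $\nu_P$ has the parity of $l$, and its moments up to order $L$ vanish. Hence $E(\rho)=\rho^{-l}\int e^{-i\rho t}\nu_P(t)dt$ is even, entire and $O(e^{b|\operatorname{Im}\rho|})$. The corresponding term of $\hat\mu$ is the entire function $P(\xi)E(\sqrt{\xi\cdot\xi})$, and $|\operatorname{Im}\sqrt{\xi\cdot\xi}|\le|\operatorname{Im}\xi|$. By the Paley–Wiener–Schwartz theorem, $\mu$ is supported in $|x|\le b$. Also $\hat\mu(0)=0$, so $\mu\in Y$.

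By uniqueness of the Fourier transform, the image of $\mu(x)dx$ under $x\mapsto\omega\cdot x$ is $\nu(\omega,t)dt$. Thus $F_\mu(\rho\omega)=\int\varphi(\theta+\rho t)\nu(\omega,t)dt$, and Eq.(2.2) applies. $\square$

The second lemma uses the diagonal dominance argument familiar from inequalities of Ingham type [12]. Put $W_R=\{v\in W:1\le|v|\le R\}$ and $y_v=R/(R+|v|)$.

**Lemma 3.2.** Let $W$ be $\gamma$-thin, $R\ge2$ and $w\in W_R$. There is a polynomial $Q(y,\omega)$, of degree at most $CR^\gamma$ in $y$ and at most $CR^{1+\gamma}$ in $\omega$, such that

$$Q(y_v,v')=\delta_{vw}\quad(v\in W_R),\qquad |Q(y,\omega)|\le e^{CR^\gamma}\quad(y\text{ complex},\ |y|\le1,\ |\omega|=1).$$

**Proof.** Put $h=R^{-\gamma}$ and

$$d(u,v)=\max\big\{\big||u|-|v|\big|/R,\ R|u'-v'|\big\}.$$

First let $X\subset W_R$ contain $w$ and have mutual $d$-distances greater than $h$. For odd $k$ let $P_k(x)=(T_k(x)/(kx))^{2s}$, where $T_k$ is the Chebyshev polynomial. Then $P_k$ is an even polynomial, $P_k(0)=1$, and $0\le P_k(x)\le\min(1,|kx|^{-2s})$ on $[-1,1]$. Let $k$ and $l$ be the least odd integers exceeding $B/h$ and $BR/h$, and put

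$$Q_v(y,\omega)=P_k(y-y_v)\,P_l(|\omega-v'|/2).$$

This is a polynomial, because $|\omega-v'|^2=2-2\omega\cdot v'$.

For distinct $u,v\in X$ we have $Q_v(y_u,u')\le(4h/(B\,d(u,v)))^{2s}$. At most $Cj^s$ points of $X$ lie within distance $jh$ of $u$, for $j\ge1$. So for a large constant $B$, the symmetric matrix $(Q_v(y_u,u'))$ has unit diagonal and off-diagonal row sums at most $1/2$. Consequently some combination of the $Q_v$, with coefficients of total modulus at most $2$, equals $1$ at $w$ and $0$ on the rest of $X$. It is bounded by $2$ for $0\le y\le1$.

For $v\in W_R$, the set $\{u:d(u,v)\le h\}$ lies in $D_\gamma(v)$, since $\gamma\ge1$. Greedy colouring therefore splits $W_R$ into $A$ classes, each with mutual distances greater than $h$. From each class delete the points within distance $h$ of $w$, add $w$, and apply the preceding construction.

At most $A$ points $u\ne w$ were deleted. By Eq.(3.1), each differs from $w$ by at least $R^{-C}$ in one of the coordinates $y,\omega_1,\dots,\omega_s$. So there is an affine function of size at most $R^C$ that equals $1$ at $w$ and $0$ at $u$.

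The product of all these factors has the required values and degrees, and is bounded by $R^C$ for $0\le y\le1$. Bernstein's growth inequality gives the bound for complex $y$. $\square$

**Theorem 3.3.** Let $W$ be $\gamma$-thin with $1\le\gamma<\kappa$. There are $r_0$ and $\alpha>0$ such that, for any data $a_w=O(e^{-|w|^\alpha})$, some $\mu\in Y$ satisfies $F_\mu(w)=a_w$ for all $w\in W$ with $|w|\ge r_0$.

**Proof.** Choose $\gamma<\gamma_1<\gamma_2<\kappa$, and then $\eta>0$ with $(1+\eta)(1+\gamma)<1+\gamma_1$. In particular $(1+\eta)\gamma<\gamma_1$. Finally choose $\lambda>\gamma_1$ so close to $\gamma_1$ that

$$\lambda<\gamma_2-\frac{\gamma_2-\gamma_1}{1+\eta},\qquad (1+\eta)(1+\gamma)<\gamma_1\Big(1+\frac1\lambda\Big). \tag{3.2}$$

For $w\in W$ with $|w|$ large, take $Q$ from Lemma 3.2 with $R=|w|^{1+\eta}$, and put

$$f_w(\rho,\omega)=Q\Big(\frac R{R+\rho},\omega\Big)\exp\Big(|w|^{\gamma_1}\big(1-(\rho/|w|)^{\gamma_2}\big)\Big).$$

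Then $f_w(|v|,v')=\delta_{vw}$ on $W_R$. For $|v|>R$ we have $|w|<|v|^{1/(1+\eta)}$, so the first inequality in Eq.(3.2) gives

$$|f_w(|v|,v')|\le\exp(C|w|^{\gamma_1}-|v|^\lambda).$$

Fix $\psi$ with $\beta<\psi<\pi/(2\gamma_2)$. In the sector $|\arg\rho|\le\psi$, the function $f_w$ is holomorphic and bounded by $\exp(C|w|^{\gamma_1}-c(|\rho|/|w|)^{\gamma_2})$. Rotating its Mellin integral to the edges of the sector bounds the transform at $\sigma+i\tau$ by $\exp(C|w|^{\gamma_1}-\psi|\tau|)$. Hence $f_w(\cdot,\omega)\in H$, with norm at most $\exp(C|w|^{\gamma_1})$.

Take $n=\lceil|w|^{\gamma_1}\rceil$. By the second inequality in Eq.(3.2), the degree of $f_w$ in $\omega$ is at most $L$ for large $|w|$. Lemma 3.1 now provides $\mu_w\in Y$ with

$$\|\mu_w\|_\infty\le e^{C|w|^{\gamma_1}},\qquad |F_{\mu_w}(v)-\delta_{vw}|\le e^{C|w|^{\gamma_1}-c|v|^\lambda}\quad(v\in W,\ |v|\ge1).$$

Let $\gamma_1<\alpha<\lambda$, and consider sequences on $\{w\in W:|w|\ge r_0\}$ with the norm $\sup|a_w|e^{|w|^\alpha}$. On this space the matrix $(F_{\mu_w}(v)-\delta_{vw})$ has norm at most

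$$\sup_{|v|\ge r_0}e^{|v|^\alpha-c|v|^\lambda}\sum_{|w|\ge r_0}e^{C|w|^{\gamma_1}-|w|^\alpha},$$

which is less than $1$ for large $r_0$. So the system $\sum_wF_{\mu_w}(v)x_w=a_v$ has a solution in this space. The series $\mu=\sum x_w\mu_w$ converges in $Y$ and has the required values. $\square$

## 4 Main Result and Its Proof

Let $\mathcal N(W,\theta)$ be the linear space of all networks (1.1).

**Theorem 4.1.** Let $s\ge2$ and $\theta\ne0$, and let $\kappa$ be given by Eq.(1.2).

(i) Suppose $W$ is $\gamma$-thick for some $\gamma>\kappa$. Then $\mathcal N(W,\theta)$ is dense in $C(S)$, and hence in $L^p(S)$ for $1\le p<\infty$, for every compact $S\subset R^s$. If $\varphi^{(k)}(\theta)\ne0$ for $0\le k\le m$, it is also dense in $C^m$ on every closed ball.

(ii) Suppose $W$ is $\gamma$-thin for some $1\le\gamma<\kappa$, and the origin is an interior point of the compact set $S$. Then the closure of $\mathcal N(W,\theta)$ has infinite codimension in $C(S)$ and in $L^p(S)$, $1\le p<\infty$, even after the constants are added.

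**Corollary 4.2.** Let $\theta\ne0$. If the distances between distinct points of $W$ are bounded below, then $\mathcal N(W,\theta)$ is not dense in $L^1(S)$ for any compact $S$ with the origin in its interior. This applies to $W=\delta Z^s$ for every $\delta>0$. On the other hand, $\mathcal N(\delta Z^s,\theta)$ is dense in $C(S)$ if the origin lies outside the convex hull of $S$.

**Corollary 4.3.** Let $\theta\neq0$, and let $W$ be a Poisson process with intensity $(1+|w|)^{d-s}$, $d>0$. Almost surely, the conclusion of Theorem 4.1(i) holds if $d>s\kappa+s-1$, and that of Theorem 4.1(ii) holds if $d<s\kappa+s-1$.

For example, the critical value of $d$ is $3s-1$ when $|\theta|=\pi$. The case $\theta=0$ is degenerate, since every network then has constant even part.

Part (i) needs an estimate of a kind known in scattered data interpolation [13]. We include a proof.

**Lemma 4.4.** Let $F$ be holomorphic with $|F|\le1$ in the complex ball $|z|<2$, in any dimension. Suppose every real point with $|x|\le1/2$ is within distance $h\le1/24$ of a real zero of $F$. Then $|F(0)|\le Ce^{-c/h}$.

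**Proof.** Let $N=\lfloor1/(24h)\rfloor$, and let $P$ be the Taylor polynomial of $F$ of degree $N$. Then $|F-P|\le2^{-N}$ on the unit ball. Put $Q(x)=P(x)(1-|x|^2)^N$, and let $|Q|$ attain its maximum $M$ over the real unit ball at $x_0$.

If $|x_0|>1/2$, then $M\le2(3/4)^N$. Otherwise $F$ has a zero within distance $h$ of $x_0$. Bernstein's inequality bounds the directional derivatives of $Q$ by $12NM$ on $|x|\le3/4$. Hence $M\le2^{-N}+12NhM$, and so $M\le2^{1-N}$. Since $F(0)=Q(0)$, the lemma follows. $\square$

**Proof of Theorem 4.1(i).** As $\varphi(\theta)\ne0$, it suffices to prove the assertion about $C^m$ on a ball $|x|\le b$. Let $u$ be a continuous functional on this space that annihilates $\mathcal N(W,\theta)$, and put

$$F(v)=\langle u,\varphi(v\cdot x+\theta)\rangle .$$

Then $F=0$ on $W$. We first show that $F\equiv0$. Recall that $\xi\mapsto\varphi(\theta+\xi)$ and each of its derivatives are bounded on any set at positive distance from the poles $-\theta+i\pi(2k+1)$, $k\in Z$.

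Fix a unit vector $\omega$ and a large $\rho$. For $z=(z_1,\tilde z)\in R\times\omega^\perp$ put

$$v(z)=(1+z_1)(\rho\omega+\tilde z).$$

There is a small $r>0$, independent of $\rho$, such that for complex $|z|<2r$ and real $|x|\le b$ the number $\xi=v(z)\cdot x$ satisfies

$$|\operatorname{Im}\xi|\le(1+|\operatorname{Re}\xi|)/(1+|\theta|).$$

This region has positive distance from the poles. So $F(v(z))$ is holomorphic and bounded by $C\rho^m$ for $|z|<2r$.

On real points the inverse of $z\mapsto v(z)$ is given by

$$1+z_1=\frac{|v|}{\rho}\,(v'\cdot\omega),\qquad \tilde z=\rho\Big(\frac{v'}{v'\cdot\omega}-\omega\Big).$$

For real $|z|\le r$ it therefore maps the needle $D_\gamma(v(z))$ into the ball of radius $C\rho^{-\gamma}$ about $z$. Each of these needles contains a zero of $F$. Lemma 4.4, rescaled by $r$, gives

$$|F(\rho\omega)|\le C\rho^me^{-c\rho^\gamma}. \tag{4.1}$$

Since $\gamma>\kappa$, we can choose $\psi<\beta$ with $\pi/(2\psi)<\gamma$. The function $(1+\rho)^{-m}F(\rho\omega)$ is bounded and holomorphic in $|\arg\rho|<\psi$. In the variable $\rho^{\pi/(2\psi)}$ it is bounded in a half-plane, and by Eq.(4.1) it decays faster than every exponential on the positive axis. It is zero by the Phragmén–Lindelöf principle. Thus $F\equiv0$.

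Differentiating $F(\rho\omega)$ at $\rho=0$ gives

$$\langle u,(\omega\cdot x)^k\rangle=0\qquad\text{for all }k\in I=\{k:\varphi^{(k)}(\theta)\ne0\}.$$

By the expansion in Eq.(2.1), applied to $|\theta|$,

$$|\varphi^{(k)}(\theta)|=2\,k!\,(\theta^2+\pi^2)^{-(k+1)/2}\big(|\cos(k+1)\beta|+o(1)\big).$$

Since $0<2\beta<\pi$, at least one of $k$ and $k+2$ belongs to $I$ for every large $k$. Also $0,\dots,m\in I$. Müntz's theorem, applied to even and odd parts, shows that the powers $t^{k-m}$ with $k\in I$, $k\ge m$, span a dense subspace of $C[-b,b]$. Integrating $m$ times, we see that the powers $t^k$, $k\in I$, span a dense subspace of $C^m[-b,b]$.

Hence $u$ annihilates $(\omega\cdot x)^k$ for all $k$ and $\omega$. These functions span the polynomials, so $u=0$, and the Hahn–Banach theorem gives density. $\square$

**Proof of Theorem 4.1(ii).** Since $\varphi(-t)=1-\varphi(t)$ and the constants are included, we may assume $\theta>0$. Choose $b$ so that $S$ contains the ball $|x|\le b$.

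Because $W$ has polynomial growth, for each $j\ge1$ there is a point $v_j$ with $2^j\le|v_j|\le\frac32\cdot2^j$ and $\operatorname{dist}(v_j,W)\ge2^{-Cj}$. The $v_j$ are at mutual distance at least $1$ and needles have bounded diameter, so $W\cup\{v_j\}$ is still $\gamma$-thin. Apply Theorem 3.3 to this set. For each large $j$ we obtain $\mu_j\in Y$ such that $F_{\mu_j}$ equals $1$ at $v_j$ and vanishes at all other points of the set of norm at least $r_0$.

The $\mu_j$ are linearly independent, and only finitely many points of $W$ have norm less than $r_0$. The span of the $\mu_j$ therefore contains an infinite-dimensional space of functions $\mu$ with $F_\mu=0$ on all of $W$. Each such $\mu$ is bounded, is supported in $S$, and annihilates $\mathcal N(W,\theta)$ and the constants. $\square$

**Proof of Corollary 4.2.** The needles $D_1(v)$ have bounded diameter, so a uniformly separated set is $1$-thin. Since $\kappa>1$, Theorem 4.1(ii) applies.

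For the last assertion, the vectors $w$ with $\min_Sw\cdot x>0$ form a nonempty open cone. Let a measure $u$ on $S$ annihilate the networks, and define $F$ as above. For a lattice vector $w$ in the cone, $F(\rho w)$ is bounded and holomorphic in some half-plane $\operatorname{Re}\rho>\rho_0$ and vanishes at the integers there. By the Blaschke condition it vanishes identically. The rays through such $w$ are dense in the cone, and $F$ is real analytic on $R^s$, so $F\equiv0$. The last part of the proof of Theorem 4.1(i), with $m=0$, gives $u=0$. $\square$

**Proof of Corollary 4.3.** In each dyadic shell $R\le|v|\le2R$ choose an $R^{-2-\gamma}$-net with at most $R^C$ points. For large $R$, every needle centred in the shell contains a needle about a net point with both dimensions halved, and lies in one with both dimensions doubled. The expected number of weights in these test needles is comparable to $R^{t}$, where $t=d-s+1-s\gamma$.

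If $d>s\kappa+s-1$, choose $\gamma>\kappa$ with $t>0$. The probability that some test needle is empty is at most $R^C\exp(-cR^t)$.

If $d<s\kappa+s-1$, choose $1\le\gamma<\kappa$ with $t<0$. The probability that some test needle contains more than $A$ weights is at most $R^C(CR^t)^A$. The expected number of pairs of weights of norm at most $4R$ and at distance less than $R^{-A}$ is at most $R^{C-sA}$.

For large $A$ all these bounds are summable over dyadic $R$. By the Borel–Cantelli lemma, $W$ is almost surely $\gamma$-thick in the first case. In the second case it is almost surely $\gamma$-thin, after $A$ is increased to cover the finitely many exceptional shells. $\square$

**Remark 1.** The number of weights alone does not decide density. Let $\gamma>\kappa$, let $(\omega_i)$ be dense in the unit sphere, and put $W=\{j^{1/\gamma}\omega_i:j\ge j_i\}$. If $j_i$ grows fast enough, $W$ has only $O(R^\gamma\log R)$ points in the ball of radius $R$. Lemma 4.4 in the single variable $z_1$ gives Eq.(4.1) for each $\omega_i$. So $F\equiv0$, and the conclusion of Theorem 4.1(i) holds. For $\gamma$ close to $\kappa$ this set is far smaller than the largest non-universal random sets in Corollary 4.3.

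**Remark 2.** We have not decided the critical cases $\gamma=\kappa$ and $d=s\kappa+s-1$, nor whether the separation condition (3.1) can be dropped.

## References

[1] Cao FL, Li YM, Xu ZB. $L^p$ simultaneous approximation by neural networks with one hidden layer. Journal of Software, 2003,14(11):1869~1874.

[2] Cybenko G. Approximation by superpositions of a sigmoidal function. Mathematics of Control, Signals, and Systems, 1989,2:303~314.

[3] Leshno M, Lin VY, Pinkus A, Schocken S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks, 1993,6:861~867.

[4] Chui CK, Li X. Approximation by ridge functions and neural networks with one hidden layer. Journal of Approximation Theory, 1992,70:131~141.

[5] Pinkus A. Approximation theory of the MLP model in neural networks. Acta Numerica, 1999,8:143~195.

[6] Mhaskar HN. Neural networks for optimal approximation of smooth and analytic functions. Neural Computation, 1996,8:164~177.

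[7] Li J, Mao T, Xu J. Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations. arXiv:2608.18520, 2026.

[8] Zalik RA. On approximation by shifts and a theorem of Wiener. Transactions of the American Mathematical Society, 1978,243:299~308.

[9] Beurling A. The Collected Works of Arne Beurling, Vol.2: Harmonic Analysis. Boston: Birkhäuser, 1989.

[10] Borwein P, Erdélyi T. Polynomials and Polynomial Inequalities. New York: Springer, 1995.

[11] Helgason S. The Radon Transform. 2nd ed., Boston: Birkhäuser, 1999.

[12] Kahane JP. Pseudo-périodicité et séries de Fourier lacunaires. Annales Scientifiques de l'École Normale Supérieure, 1962,79:93~150.

[13] Madych WR, Nelson SA. Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation. Journal of Approximation Theory, 1992,70:94~114.
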